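# Minimax Dynamic Regret for Stochastic Bandits with Any Family of Hidden Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider piecewise-stationary stochastic bandits in which an adversary picks a directed feedback graph from a family $\mathcal G$ in every round and never shows it to the learner. For every family and all segment lengths $n_1,\dots,n_L$, we determine the minimax dynamic regret up to a factor $O(\log(KT))$, where $K$ is the number of arms and $T$ is the horizon. The rate is $\sum_i R_{\mathcal G}(n_i)$ for an explicit function $R_{\mathcal G}$, and one algorithm attains it with no information about the changes. For strongly observable graphs with independence number at most $\alpha$, we obtain $O(\sqrt{\alpha LT}\log(KT))$ regret without knowing $L$, $\alpha$, or the graphs, and we show that the logarithm is necessary. For a single known graph, the regret can be polynomially smaller than $\sqrt{\alpha LT}$.

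## 1 Introduction

In bandits with graph feedback (Mannor and Shamir 2011; Caron et al. 2012), playing an arm reveals the rewards of its neighbors. Lu, Hu, and Zhang (2021) studied this model when the horizon consists of $L$ stationary segments. Their main theorem gives $\tilde O(\sqrt{\theta LT})$ dynamic regret without knowledge of $L$, on a known undirected graph with clique covering number $\theta$. They asked whether $\theta$ can be replaced by the independence number $\alpha$, and whether the graph can be directed. Gerogiannis et al. (2026) recently obtained $\tilde O(\sqrt{\alpha LT})$ for a known undirected graph, provided that the changes are detectable and well separated.

Even a full answer to that question would leave two limitations. First, $\sqrt{\alpha LT}$ is only a worst case over graphs. On a given graph, the classical lower bound needs segments of length about $\alpha^3$, and frequent changes make segments short. Second, an environment that changes its rewards may also change its side observations, and the learner seldom sees the whole graph.

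This paper removes both limitations. We let the graph be chosen adaptively from an arbitrary family $\mathcal G$ and kept hidden. We associate a function $R_{\mathcal G}$ with the family and give an algorithm, CWE, with

$$\mathbb E[\mathrm{DR}(T)]=O\Big(\sqrt{\log T\,\log(KT)}\Big)\sum_{i=1}^L R_{\mathcal G}(n_i).$$

Nothing is assumed about the size or spacing of the changes. Conversely, every algorithm suffers $\frac1{256}\sum_iR_{\mathcal G}(n_i)$, even if it is told the change points. Two special cases illustrate the result.

- For hidden, changing, directed graphs with self-loops and independence number at most $\alpha$, the regret is $O(\sqrt{\alpha LT}\log(KT))$. Keeping the graph fixed answers the question above.
- For one known graph, CWE is optimal for that particular graph, up to the logarithmic factor, at all segment lengths. On an undirected star with $T$ leaves, both earlier bounds are vacuous, whereas CWE has regret $O(L^{1/3}T^{2/3}\log T)$.

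Two further lower bounds show that the result cannot be strengthened in the obvious ways. The logarithmic factor is necessary in general, and $L$ cannot be replaced by the number of changes of the best arm.

## 2 Related Work

For multi-armed bandits, Auer, Gajane, and Ortner (2019) and Chen et al. (2019) adapted to unknown $L$ by exploring in randomly timed bursts. Wei and Luo (2021) turned this idea into a reduction for optimistic algorithms with a known regret bound. Applied to UCB with side observations (Lykouris, Tardos, and Wali 2020), their reduction is a natural route to $\alpha$ on undirected graphs. We borrow its multi-scale schedule, but not its tests or its analysis.

Randomly replaying an elimination algorithm is due to Suk and Kpotufe (2022). They, and Abbasi-Yadkori, György, and Lazić (2023), bound the regret through changes of the best arm. Zhang (2026) handles an unknown number of switches against an oblivious adversary. By Theorem 5, guarantees of these two kinds cannot benefit from a small independence number when the graphs are hidden.

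Hidden graphs were introduced by Cohen, Hazan, and Koren (2016). They proved $\tilde O(\sqrt{\alpha T})$ regret for stationary rewards, and an $\Omega(\sqrt{KT})$ lower bound for adversarial rewards with constant $\alpha$. Our base algorithm is a weighted version of theirs.

Kocák and Carpentier (2023) observed that $\sqrt{\alpha T}$ is the wrong rate at short horizons, with the star as an example. They characterized the static minimax regret of every known graph with self-loops up to polylogarithmic factors. Our complexity measure builds on their distinction between exploring from inside and from outside the set of promising arms. Neither of these two papers treats dynamic regret.

## 3 Preliminary

Let $K,T\ge2$. A feedback graph $G$ is a directed graph on $[K]$, with or without self-loops, and $\mathcal N_G(a)$ is the out-neighborhood of arm $a$. We fix a nonempty family $\mathcal G$ of graphs in which every arm has an in-neighbor.

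Distributions $\mathcal D_1,\dots,\mathcal D_T$ on $[0,1]^K$, with mean vectors $\mu_t$, are fixed before the game. Round $t$ proceeds as follows.

1. The environment, knowing the past, secretly picks $G_t\in\mathcal G$.
2. The learner draws an arm $a_t$ using fresh randomness.
3. A vector $r_t\sim\mathcal D_t$ is drawn independently of everything so far. The learner sees only $\{(b,r_t(b)):b\in\mathcal N_{G_t}(a_t)\}$.

Write $\Delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$ and $\mathrm{DR}(T)=\sum_t\Delta_t(a_t)$. The horizon is partitioned into $L$ intervals, called *segments*, on each of which $\mu_t$ is constant. Their lengths are $n_1,\dots,n_L$. The model of Lu, Hu, and Zhang (2021) is the case where $\mathcal G$ consists of one undirected graph with all self-loops.

For a vector $y$ and a set $S$, let $y(S)=\sum_{a\in S}y(a)$.

**Definition 1** (Sampling Rule). A sampling rule $\pi$ receives a set $A\subseteq[K]$ with $|A|\ge2$, a probability vector $y$ supported in $A$, and $\epsilon\in(0,1]$. It returns a distribution $p$ on $[K]$ with $p([K]\setminus A)\le\epsilon$. A nonincreasing function $\kappa:(0,1]\to[1,\infty)$ is a *cost bound* for $\pi$ if, for all inputs and all $G\in\mathcal G$,

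$$\sum_a p(a)\,y(\mathcal N_G(a))\ge\frac1{\kappa(\epsilon)}.\tag{1}$$

**Definition 2** (Rate). For a cost bound $\kappa$ and real $n\ge0$, let

$$R_\kappa(n)=\min\Big\{n,\ \inf_{0<\epsilon\le1}\Big(\epsilon n+\frac{\kappa(\epsilon)}{\epsilon}\Big)\Big\}.$$

We write $R_{\mathcal G}$ for the rate of the smallest possible cost bound $\kappa_{\mathcal G}$, which is given by

$$\frac1{\kappa_{\mathcal G}(\epsilon)}=\min_{A,y}\ \max_{p:\,p([K]\setminus A)\le\epsilon}\ \min_{G\in\mathcal G}\ \sum_ap(a)\,y(\mathcal N_G(a)).\tag{2}$$

The function $\kappa_{\mathcal G}$ is nonincreasing. Spreading mass $\epsilon$ uniformly over $[K]$ shows that $\kappa_{\mathcal G}(\epsilon)\le K/\epsilon$.

The *optimal rule* returns a maximizing $p$ in (2), which is the solution of a linear program. For a single graph it is explicit: put mass $1-\epsilon$ on a maximizer of $y(\mathcal N_G(a))$ over $A$, and mass $\epsilon$ on a maximizer over $[K]$.

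A graph is *strongly observable* if each arm has a self-loop or is observed by all other arms (Alon et al. 2015). Independence numbers ignore self-loops and edge directions. All proofs are in the appendices.

**Proposition 1.**

(a) *Suppose all graphs in $\mathcal G$ are strongly observable and have independence number at most $\alpha$. Then the rule $p=\frac12y+\frac12\mathrm{Unif}(A)$ has cost bound $\kappa\equiv6\alpha$, and $R_\kappa(n)\le2\sqrt{6\alpha n}$.*

(b) *Suppose $\mathcal G=\{G\}$ and $G$ has all self-loops. For $D\subseteq[K]$, let $\beta_D$ be the independence number of the subgraph induced by the arms that no arm of $D$ observes. Then $R_{\mathcal G}(n)\le7\big(\sqrt{\beta_Dn}+|D|^{1/3}n^{2/3}\big)$.*

## 4 Warm-up: WE

We begin with stationary rewards. Weighted Elimination (WE) is a phased elimination algorithm (Even-Dar, Mannor, and Mansour 2006). Its parameters are

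$$\Lambda=\lceil2\ln(KT)\rceil,\qquad\epsilon_k=2^{-k},\qquad m_k=\Lambda4^k.$$

Phase $k$ collects $m_k$ samples of each remaining arm. Cohen, Hazan, and Koren (2016) collect one sample per arm at a time, at the cost of a factor $\log K$ in each pass. We instead halve the weight of an arm whenever it is observed, as in multiplicative-weights methods for covering problems (Plotkin, Shmoys, and Tardos 1995).

> **Algorithm 1** WE
>
> **Input:** horizon $T$, sampling rule $\pi$
>
> Set $A=[K]$. For phases $k=0,1,2,\dots$:
> 1. Set $s(a)=0$ for all $a\in A$.
> 2. While $U=\{a\in A:s(a)<m_k\}$ is nonempty:
>    - Set $y(a)\propto2^{-s(a)}\mathbb 1\{a\in U\}$ and play an arm drawn from $\pi(A,y,\epsilon_k)$.
>    - For each observed $b\in U$, record its reward and increase $s(b)$ by one.
> 3. Let $\hat\mu(a)$ be the average of the $m_k$ rewards recorded for $a$ in this phase. Remove from $A$ every arm with $\hat\mu(a)<\max_{b\in A}\hat\mu(b)-4\epsilon_k$.
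> 4. If $|A|=1$, *commit*: play the remaining arm from now on.

**Theorem 1.** *If $L=1$ and $\pi$ has cost bound $\kappa$, then WE satisfies $\mathbb E[\mathrm{DR}(T)]=O\big(\sqrt{\log(KT)}\,R_\kappa(T)\big)$.*

## 5 Adaptive Algorithm: CWE

Each finished phase of WE makes claims about gaps. A removed arm should have gap above $2\epsilon_k$, and a surviving arm should have gap at most $6\epsilon_k$. Cross-checked Weighted Elimination (CWE) runs copies of WE at random times and restarts when two claims contradict each other. This test uses neither importance weights nor the value of a regret bound, so it needs neither the graphs nor $\kappa$.

Time is divided into *blocks*. A block of order $h$ has planned length $N=4^h$. For each $n\in\{1,4,\dots,N\}$, its planned rounds are cut into $N/n$ consecutive *cells* of length $n$. A cell of length $n$ is activated with probability

$$q_N=1,\qquad q_n=\frac14\sqrt{\frac n{hN}}\quad(n<N).$$

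> **Algorithm 2** CWE
>
> **Input:** horizon $T$, sampling rule $\pi$
>
> Set $h=0$. Repeat until round $T$ has been played:
> 1. Start a block of order $h$. Discard all copies of WE. Set $\underline\Delta(a)=0$ and $\overline\Delta(a)=1$ for all arms.
> 2. In each round $t$ of the block:
>    - For each cell that begins at $t$, longest first, toss an independent activation coin. Give each activated cell a new copy of WE.
>    - The copy of the shortest active cell containing $t$ plays this round. Other copies are paused and receive no data.
>    - If this round finishes a phase $k$, set $\underline\Delta(a)\leftarrow\max\{\underline\Delta(a),2\epsilon_k\}$ for the arms just removed, and $\overline\Delta(a)\leftarrow\min\{\overline\Delta(a),6\epsilon_k\}$ for the survivors. If the copy commits to $a$, set $\overline\Delta(a)\leftarrow0$.
>    - If $\underline\Delta(a)>\overline\Delta(a)$ for some $a$, raise an *alarm* and end the block.
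> 3. Set $h\leftarrow0$ after an alarm, and $h\leftarrow h+1$ otherwise.

The following is our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for every family $\mathcal G$ and every rule $\pi$ with cost bound $\kappa$, CWE satisfies*

$$\mathbb E[\mathrm{DR}(T)]\le C\sqrt{\log T\,\log(KT)}\ \sum_{i=1}^LR_\kappa(n_i).$$

*In particular, with the optimal rule this holds with $R_\kappa=R_{\mathcal G}$.*

Proposition 1 and Jensen's inequality give two explicit consequences.

**Corollary 1.** *In the setting of Proposition 1(a), CWE with the rule given there takes only $K$ and $T$ as inputs and satisfies*

$$\mathbb E[\mathrm{DR}(T)]=O\Big(\log(KT)\sum_i\sqrt{\alpha n_i}\Big)=O\big(\sqrt{\alpha LT}\log(KT)\big).$$

*In the setting of Proposition 1(b), CWE with the optimal rule satisfies*

$$\mathbb E[\mathrm{DR}(T)]=O\Big(\log(KT)\min_{D\subseteq[K]}\Big\{\sqrt{\beta_DLT}+(|D|L)^{1/3}T^{2/3}\Big\}\Big).$$

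**Remark 1.** A round of CWE takes $O(K\log T)$ arithmetic operations and at most one call to $\pi$. A call takes $O(K)$ operations in case (a) and $O(K^2)$ in case (b). No independent set or dominating set is computed. For a general family, the linear program has one constraint per graph.

## 6 Lower Bounds

The rate in Theorem 2 is the right one for every family and every segmentation.

**Theorem 3.** *Fix $\mathcal G$ and $n_1,\dots,n_L$. For every algorithm, even one that knows these lengths and sees $G_t$ after round $t$, there is an environment with*

$$\mathbb E[\mathrm{DR}(T)]\ge\frac1{256}\sum_{i=1}^LR_{\mathcal G}(n_i).$$

The factor between Theorems 2 and 3 cannot be reduced in general.

**Theorem 4.** *There are absolute constants $c,s_0>0$ with the following property. For all integers $\alpha\ge1$, $L\ge3$, and $T\ge s_0\alpha L$, there is a directed graph with all self-loops, independence number $\alpha$, and $K\le T$ arms, on which every algorithm has*

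$$\mathbb E[\mathrm{DR}(T)]\ge c\sqrt{\alpha LT}\,\log\frac T{\alpha L}$$

*in some environment with at most $L$ segments. This holds even if the graph and $L$ are known.*

Hence, for large $T$, $L\ge3$, and $\alpha L\le T^{0.9}$, the worst-case regret over such graphs is $\Theta(\sqrt{\alpha LT}\log T)$. CWE attains it up to a constant without seeing the graph.

**Remark 2.** For a known undirected graph, the proof of Lu, Hu, and Zhang (2021) gives $O(\sqrt{\theta LT\log(KT)})$. When $\sum_iR_{\mathcal G}(n_i)$ is of order $\sqrt{\theta LT}$, this is smaller than our bound by a factor $\sqrt{\log T}$. Theorem 4 shows that no bound in terms of $\alpha$ for directed graphs can keep their logarithmic factor.

Finally, changes that leave the best arm intact cannot be ignored.

**Theorem 5.** *Let $T\ge K$, and let $\mathcal G$ consist of all graphs with all self-loops and independence number at most $2$. For every algorithm, there is an environment in which one arm is optimal in every round and $\mathbb E[\mathrm{DR}(T)]=\Omega(\sqrt{KT})$.*

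## 7 Conclusion and Future Work

For every family of hidden feedback graphs, the minimax dynamic regret is, up to one logarithmic factor, the sum of the stationary rates of the segments. Attaining it requires no knowledge of the changes. It remains open to identify the exact logarithmic factor for each individual family. It would also be interesting to handle gradual drift with an algorithm that, like CWE, does not know its own cost bound.

## A Proof of Proposition 1

We use the theorem of Motzkin and Straus (1965) in the following form. For a simple undirected graph with edge set $E$ and independence number at most $\alpha$, every vector $z\ge0$ satisfies

$$\sum_az(a)^2+2\sum_{\{a,b\}\in E}z(a)z(b)\ge\frac{\|z\|_1^2}{\alpha}.$$

Consequently, if $z$ is supported on arms that have self-loops in $G$ and induce a subgraph of independence number at most $\alpha$, then

$$\sum_az(a)\,z(\mathcal N_G(a))\ge\frac{\|z\|_1^2}{2\alpha}.\tag{3}$$

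(a) Fix $G$ and let $u$ be the $y$-mass of its arms with self-loops. By (3), these arms contribute at least $u^2/(4\alpha)$ to the left side of (1). Every other arm of $A$ is observed with probability at least $(|A|-1)/(2|A|)\ge1/4$. The total is at least

$$\frac{u^2}{4\alpha}+\frac{1-u}4\ge\frac{u^2-u+1}{4\alpha}\ge\frac1{6\alpha}.$$

For the rate, take $\epsilon=\sqrt{6\alpha/n}$ if this is at most $1$, and use $R_\kappa(n)\le n$ otherwise.

(b) If the arms observed by $D$ have $y$-mass at least $1/2$, then putting mass $\epsilon$ on the best arm of $D$ achieves at least $\epsilon/(2|D|)$ in (2). Otherwise, let $p$ be $y$ conditioned on the remaining arms. By (3), this achieves at least $1/(4\beta_D)$. Thus $\kappa_{\mathcal G}(\epsilon)\le2|D|/\epsilon+4\beta_D$.

Let $\epsilon=\max\{\sqrt{\beta_D/n},(|D|/n)^{1/3}\}$. If $\epsilon\le1$, then $R_{\mathcal G}(n)\le7\epsilon n$. If $\epsilon>1$, then $R_{\mathcal G}(n)\le n\le\epsilon n$. ∎

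## B Proof of Theorem 1

We state the lemmas for copies of WE that may be paused or discarded, so that they also apply inside CWE. All that matters is that the copy playing round $t$ is selected before $a_t$ is drawn. Define

$$d_k=\kappa(\epsilon_k)m_k,\qquad\bar R(n)=\Lambda R_\kappa(n/\Lambda)=\min\Big\{n,\inf_{0<\epsilon\le1}\Big(\epsilon n+\frac{\Lambda\kappa(\epsilon)}\epsilon\Big)\Big\}.$$

Since $\kappa$ is nonincreasing, $d_{k+1}\ge4d_k$.

**Lemma 1.** *The function $\bar R$ is nondecreasing and subadditive. Moreover,*

$$\bar R(n)\le\sqrt{n/N}\,\bar R(N)\qquad(0<n\le N),\tag{4}$$

$$1\le\bar R(n)\le\sqrt\Lambda\,R_\kappa(n)\qquad(n\ge1),\tag{5}$$

$$\sum_{k\ge0}\epsilon_k\min\{n,d_k\}\le2\bar R(n).\tag{6}$$

*Proof.* The function $\bar R$ is an infimum of nondecreasing affine functions, and $\bar R(0)=0$. It is therefore nondecreasing, concave, and subadditive.

It suffices to prove (4) for $R_\kappa$. Given $\epsilon\in(0,1]$, let $\epsilon'=\epsilon\sqrt{N/n}$. If $\epsilon'\le1$, then

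$$R_\kappa(n)\le\epsilon'n+\frac{\kappa(\epsilon')}{\epsilon'}\le\sqrt{\frac nN}\Big(\epsilon N+\frac{\kappa(\epsilon)}\epsilon\Big).$$

If $\epsilon'>1$, then $R_\kappa(n)\le\epsilon'n=\sqrt{n/N}\,\epsilon N$. Also $R_\kappa(n)\le n\le\sqrt{n/N}\,N$. Together these prove (4).

The same inequality for $R_\kappa$ at the points $n/\Lambda\le n$ gives the upper bound in (5). The lower bound follows from $\kappa\ge1$.

For (6), fix $\epsilon\in(0,1]$. The terms with $\epsilon_k\le\epsilon$ sum to at most $2\epsilon n$. The others sum to at most $\sum_{k:\epsilon_k>\epsilon}\Lambda\kappa(\epsilon)/\epsilon_k\le2\Lambda\kappa(\epsilon)/\epsilon$. The whole sum is also at most $2n$. □

We assign a *price* $c_t$ to each round. If the playing copy is in phase $k$ with arm set $A$, then $c_t=\epsilon_k$ when $a_t\in A$, and $c_t=1$ when $a_t\notin A$. If the copy has committed, then $c_t=0$.

**Lemma 2.** *Condition on the history at the creation of a copy. The expected number of rounds it plays in phase $k$ is at most $3d_k$. If it can play at most $n$ rounds, its expected total price is at most $12\bar R(n)$. Neither statement requires stationarity.*

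*Proof.* In phase $k$, let $W=\sum_{a\in U}2^{-s(a)}$. Let $z_t=y(\mathcal N_{G_t}(a_t))$, with the vector $y$ used in round $t$. Each observed term of $W$ is halved or deleted, so round $t$ multiplies $W$ by at most $1-z_t/2\le e^{-z_t/2}$.

At the start of every round of the phase, $2^{-m_k}\le W\le K$. Bounding the last $z_t$ by $1$, we obtain on every sample path

$$\sum_{t\text{ in the phase}}z_t\le2\ln K+2m_k\ln2+1\le3m_k.$$

Whether round $t$ belongs to the phase is determined before $a_t$ is drawn. Given the past and $G_t$, (1) shows that $z_t$ has mean at least $1/\kappa(\epsilon_k)$. The first claim follows.

A round of phase $k$ has conditional expected price at most $2\epsilon_k$. The expected total price is thus at most $\sum_k2\epsilon_k\min\{n,3d_k\}$, which is at most $12\bar R(n)$ by (6). □

Call a finished phase $k$ *faulty* if all its rounds lie in one segment and some $\hat\mu(a)$ differs from the mean of $a$ in that segment by more than $\epsilon_k$.

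**Lemma 3.** *The probability that some copy has a faulty phase is at most $1/T$.*

*Proof.* Fix a round $u$, an index $k<T$, and an arm $a$. At most one copy plays the first round of its phase $k$ at time $u$. Let $\xi_t$ indicate that this phase records a reward of $a$ in round $t$ and that $t$ lies in the segment of $u$. Then $\xi_t$ is determined before $r_t$ is drawn, and $\sum_t\xi_t\le m_k$.

Let $X=\sum_t\xi_t(r_t(a)-\mu_t(a))$. Applying Hoeffding's lemma round by round gives $\mathbb E\exp(\lambda X-\lambda^2\sum_t\xi_t/8)\le1$ for every real $\lambda$. Hence $\mathbb Ee^{\lambda X}\le e^{\lambda^2m_k/8}$, and

$$\Pr(|X|>m_k\epsilon_k)\le2e^{-2m_k\epsilon_k^2}=2e^{-2\Lambda}.$$

A union bound over $(u,k,a)$ gives $2KT^2e^{-2\Lambda}\le1/T$. □

**Lemma 4.** *Suppose a copy has played only within one segment, whose gaps are $\Delta$, and has had no faulty phase. Then:*

- *an arm removed in phase $k$ has $\Delta(a)>2\epsilon_k$;*
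- *an arm surviving phase $k$ has $\Delta(a)\le6\epsilon_k$;*
- *an arm to which the copy commits has $\Delta(a)=0$.*

*If its next round $t$ is in the same segment, then $\Delta(a_t)\le12c_t$.*

*Proof.* A removed arm is empirically more than $4\epsilon_k$ below another arm, so its gap exceeds $2\epsilon_k$. In particular, optimal arms are never removed, which proves the third claim. A survivor is empirically at most $4\epsilon_k$ below an optimal arm, which proves the second.

The final claim is trivial if $c_t=1$. If $c_t=0$, it is the third claim. Otherwise $c_t=\epsilon_k$ with $k\ge1$, and $a_t$ survived phase $k-1$, so $\Delta(a_t)\le6\epsilon_{k-1}=12c_t$. □

From here to the end of Appendix C, we analyze the *stopped game*. It ends after round $T$ or after the first round that finishes a faulty phase, whichever comes first. By Lemma 3, stopping reduces the expected regret by at most $1$. Lemma 2 remains valid, and no faulty phase finishes before the final round.

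For $L=1$, Lemmas 2 and 4 bound the expected regret of WE by $144\bar R(T)+1$. Theorem 1 follows from (5). ∎

## C Proof of Theorem 2

As in earlier analyses of random replays (Auer, Gajane, and Ortner 2019; Suk and Kpotufe 2022), we charge large regret to missed opportunities for detection. The additional observation here is that the opportunities actually taken cannot overlap, even across scales. One geometric bound then covers all scales, which is why adaptation costs only $\sqrt{\log T}$.

A *piece* is a nonempty intersection of a segment with the rounds actually played in a block. Until the summation at the end, we fix a block of planned length $N=4^h$ and condition on the history before it.

Call round $t$ *stale* if $\Delta_t(a_t)>72c_t$. By Lemma 2 and (4), the expected total price of the block is at most

$$12\bar R(N)+\sum_{n\in\{1,4,\dots,N/4\}}\frac Nn\,q_n\cdot12\sqrt{\frac nN}\,\bar R(N)=(12+3\sqrt h)\bar R(N),\tag{7}$$

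where the sum is empty if $h=0$. The rounds that are not stale have expected regret at most $72$ times this quantity.

The *level* of a stale round $t$ is the unique integer $j\ge0$ with $6\epsilon_j<\Delta_t(a_t)\le12\epsilon_j$. Let $\ell_j$ be the power of $4$ satisfying $16d_j\le\ell_j<64d_j$. A cell $J$ beginning at round $t$ is a *trial of level $j$* if:

- the block reaches round $t$, and $J$ lies within one segment;
- the piece containing $t$ has a stale round before $t$, and $j$ is the least level of such a round;
- $|J|=\ell_j<N$.

Whether a cell is a trial is determined before its activation coin is tossed.

**Lemma 5.** *On every sample path, the stale rounds of the block have total regret at most*

$$6144\sqrt h\,\bar R(N)\sum_{J\text{ trial}}q_{|J|}+3072\sum_{P\text{ piece of the block}}\bar R(|P|).$$

*Proof.* Fix a piece $P$. Let $P_j$ consist of the rounds $t\in P$ for which $j$ is the least level among the stale rounds of $P$ up to and including $t$. The sets $P_j$ are disjoint intervals, and together they contain all stale rounds of $P$. A stale round in $P_j$ has regret at most $12\epsilon_j$.

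If $\ell_j<N$, then every cell of length $\ell_j$ that lies in $P_j$ and avoids its first round is a trial of level $j$. These cells cover all but at most $2\ell_j$ rounds of $P_j$. If $\ell_j\ge N$, then $|P_j|\le\ell_j$. By (6), the uncovered stale rounds of $P$ therefore contribute at most

$$12\sum_j\epsilon_j\min\{|P|,128d_j\}\le3072\,\bar R(|P|).$$

Each covering trial of level $j$ contributes at most $12\epsilon_j\ell_j$. By (6) and (4),

$$\epsilon_j\ell_j\le64\epsilon_j\min\{\ell_j,d_j\}\le128\bar R(\ell_j)\le128\sqrt{\ell_j/N}\,\bar R(N)=512\sqrt h\,q_{\ell_j}\bar R(N).\qquad\square$$

**Lemma 6.** $\mathbb E\sum_{J\text{ trial}}q_{|J|}\le2$.

*Proof.* The left side equals $\mathbb EX$, where $X$ is the number of activated trials.

We first show that activated trials are disjoint. Let $J$ be one, of level $j$. During $J$, only copies of cells contained in $J$ play, and they play within one segment. By Lemma 4, $J$ has no stale round. Any trial that begins in $J$ therefore also has level $j$ and length $\ell_j$, so it equals $J$.

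Next, condition on the history up to and including the coin that activates $J$. We claim that the block continues beyond $J$ with probability at most $1/2$.

Let $u$ be an earlier stale round of level $j$ in the same piece, and let $a=a_u$. The updates of Algorithm 2 ensure that $\overline\Delta(a)\le12c_u$ at the start of round $u$. Indeed, this is trivial if $c_u=1$. Otherwise the playing copy has either committed to $a$ or kept it in its previous phase. Since $\overline\Delta$ never increases within a block, from round $u$ onward we have

$$\overline\Delta(a)\le12c_u<\Delta_u(a)/6\le2\epsilon_j.\tag{8}$$

Suppose the block continues beyond $J$. Then no alarm is raised and no faulty phase finishes during $J$. Recall that $\Delta_u(a)>6\epsilon_j$. If the copy of $J$ had finished phase $j$, or had committed earlier, then by Lemma 4 it would have removed $a$ in some phase $k\le j$. This would give $\underline\Delta(a)\ge2\epsilon_j$, and (8) would force an alarm.

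Hence each of the $\ell_j$ rounds of $J$ is played either by the copy of a shorter cell, or by the copy of $J$ in one of the phases $0,\dots,j$. We bound the expected numbers of such rounds, conditioning only on the history up to the activation of $J$.

- The coins of the shorter cells have not yet been tossed, so the first kind has expectation at most $\ell_j\sum_{n<N}q_n\le\ell_j/4$.
- By Lemma 2, the second kind has expectation at most $\sum_{k\le j}3d_k\le4d_j\le\ell_j/4$.

Markov's inequality proves the claim.

By disjointness, a further activated trial can occur only if the block continues beyond the current one. Thus $\Pr(X\ge i+1)\le\frac12\Pr(X\ge i)$ for $i\ge1$, and $\mathbb EX\le2$. □

We now sum over blocks. An *episode* is a maximal run of consecutive blocks with orders $0,1,2,\dots$. Every episode except possibly the last ends with an alarm.

**Lemma 7.** *Let $N_b$ be the planned length of block $b$. On every sample path of the stopped game, $N_b\le3T$ for all $b$, and*

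$$\sum_b\bar R(N_b)\le12\sum_i\bar R(n_i),\qquad\sum_{P\text{ piece}}\bar R(|P|)\le25\sum_i\bar R(n_i).$$

*Proof.* Consider an episode of $E$ rounds whose last block has planned length $N$. Its earlier blocks are complete, so $E\ge(N-1)/3+1$ and $N\le3E\le3T$. By (4) and subadditivity, its blocks contribute at most $2\bar R(N)\le6\bar R(E)$ to the first sum.

No episode other than the last lies within one segment. If one did, Lemma 4 would give $\underline\Delta(a)\le\Delta(a)\le\overline\Delta(a)$ for all arms throughout the episode, and it could not end with an alarm. Consequently each segment meets at most two episodes. Subadditivity now gives $\sum_{\text{episodes}}\bar R(E)\le2\sum_i\bar R(n_i)$, which proves the first inequality.

A piece that is neither first nor last in its block is a whole segment. The second sum is therefore at most $\sum_i\bar R(n_i)+2\sum_b\bar R(N_b)$. □

Every block has order at most $\log_4(3T)$. Apply (7) and Lemmas 5 and 6 to each block, conditionally on its past, and add the cost of stopping. This yields

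$$\mathbb E[\mathrm{DR}(T)]\le1+O(\sqrt{\log T})\,\mathbb E\sum_b\bar R(N_b)+3072\,\mathbb E\sum_P\bar R(|P|).$$

Lemma 7 and (5) complete the proof. ∎

## D Proof of Theorem 3

The rewards below follow the pattern of Kocák and Carpentier (2023), with nearly optimal arms inside a set and poor arms outside it. The graphs come from the dual of (2).

It suffices to treat one segment of length $n$. We can then choose the environment one segment at a time, regarding the earlier rounds as internal randomness of the algorithm.

Write $\kappa=\kappa_{\mathcal G}$. Let $\epsilon$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\epsilon^2n\le\kappa(\epsilon)$. Either $\epsilon=1$ or $\kappa(2\epsilon)<4\epsilon^2n$. In both cases,

$$R_{\mathcal G}(n)\le4\epsilon n.\tag{9}$$

Let $(A,y)$ attain the minimum in (2). By the minimax theorem, there is a distribution $Q$ on $\mathcal G$ such that $g(a)=\mathbb E_{G\sim Q}\,y(\mathcal N_G(a))$ satisfies $\sum_ap(a)g(a)\le1/\kappa(\epsilon)$ for every feasible $p$. Therefore

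$$g(a)\le\frac1{\kappa(\epsilon)}\quad(a\in A),\qquad g(a)\le\frac1{\epsilon\kappa(\epsilon)}\quad(a\notin A).\tag{10}$$

Draw the graphs independently from $Q$, and use independent Bernoulli rewards. Choose $a_0\in A$ with $y(a_0)\le1/2$, and let $\eta=\epsilon/16$. In instance $0$, arm $a_0$ has mean $\frac12+\eta$, the other arms of $A$ have mean $\frac12$, and all remaining arms have mean $0$. For $b\in A\setminus\{a_0\}$, instance $b$ differs only in that arm $b$ has mean $\frac12+2\eta$.

Let $X$ count the plays outside $A$. If $\mathbb E_0X>\epsilon n$, then the regret in instance $0$ exceeds $\epsilon n/2$, and (9) finishes the proof. Otherwise, let $O_b$ count the observations of arm $b$. By (10),

$$\sum_by(b)\,\mathbb E_0O_b\le\frac{n+\mathbb E_0X/\epsilon}{\kappa(\epsilon)}\le\frac2{\epsilon^2}.$$

So some $b\in A\setminus\{a_0\}$ has $\mathbb E_0O_b\le4/\epsilon^2$. By the chain rule, the KL divergence between the laws of the history in instances $0$ and $b$, graphs included, is

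$$\mathbb E_0O_b\cdot\Big(-\tfrac12\ln(1-16\eta^2)\Big)\le\frac{64\eta^2}{\epsilon^2}=\frac14.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $Y$ count the plays of $a_0$. The regrets in the two instances sum to at least $\eta(n-\mathbb E_0Y+\mathbb E_bY)\ge\eta n/2$. One of them is thus at least $\epsilon n/64$, which is at least $R_{\mathcal G}(n)/256$ by (9). ∎

## E Proof of Theorem 4

We arrange the arms in layers whose gaps decrease geometrically, so that no layer can be observed from a better one. The learner must then pay separately to monitor each layer.

Split the horizon into $\lfloor L/3\rfloor\ge L/5$ stretches of length $n=\lfloor T/\lfloor L/3\rfloor\rfloor\ge T/L$. Leftover rounds extend the last segment. Set

$$s=\frac n\alpha,\quad M=\lfloor\sqrt s\rfloor,\quad m=\Big\lfloor\tfrac14\log_2s\Big\rfloor,\quad\gamma_j=2^{-j-2},\quad B=\frac{\sqrt{\alpha nm\ln M}}{51}.$$

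We have $s\ge T/(\alpha L)\ge s_0$ and $\gamma_m\ge s^{-1/4}/4$. For a large enough absolute constant $s_0$, it follows that $B=\Omega(\sqrt{\alpha n}\log s)$ and

$$1+\alpha mM\le n,\qquad B\ge1,\qquad9B/\gamma_m\le n,\qquad72B\gamma_m\ge\ln M.\tag{11}$$

As in Appendix D, it suffices to force expected regret at least $B$ within one stretch, using at most three segments.

The graph has a special arm $o$ and groups $V_{i,j}$ of $M$ arms each, for $i\in[\alpha]$ and $j\in[m]$. Arm $o$ observes only itself. An arm of $V_{i,j}$ observes $o$ and all arms of $V_{i,j'}$ for $j'\ge j$. The independence number is $\alpha$, and $K\le T$ by (11).

Rewards are independent Bernoulli variables. In the base instance $0$, arm $o$ has mean $\frac12$ and the arms of $V_{i,j}$ have mean $\frac12-\gamma_j$.

Suppose an algorithm has expected regret at most $B$ on every instance with at most three segments. Fix $i$ and $j$, and let $w=\lceil8B/\gamma_j\rceil$. By (11), $w\le9B/\gamma_j\le n$, so the stretch contains at least $n\gamma_j/(18B)$ disjoint windows of length $w$.

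Fix one window, and let $Z$ count its plays in $V_{i,1}\cup\dots\cup V_{i,j}$. These plays observe all of $V_{i,j}$, and no other play observes any arm of it. For $b\in V_{i,j}$, let instance $b$ raise the mean of $b$ to $\frac12+\gamma_j$ during the window only.

In instance $b$, each round of the window not counted by $Z$ costs at least $\gamma_j$. Hence $\mathbb E_b[w-Z]\le B/\gamma_j\le w/8$. Let $z=\ln M/(18\gamma_j^2)$, which is at most $w/2$ by (11). Markov's inequality gives

$$\Pr\nolimits_b(Z\ge z)\ge\frac34\qquad\text{for every }b\in V_{i,j}.\tag{12}$$

Generate the successive observations of $V_{i,j}$ in the window from the rows of a table with independent entries. The event $\{Z\ge z\}$ is determined by the first $\lceil z\rceil-1$ rows, together with independent randomness whose law is the same in all these instances.

Let $\rho_b$ be the likelihood ratio of these rows in instance $b$ against instance $0$. It depends only on column $b$. Under instance $0$, the $\rho_b$ are therefore independent with mean $1$, and

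$$\mathbb E_0\rho_b^2\le\Big(1+\frac{4\gamma_j^2}{1/4-\gamma_j^2}\Big)^z\le e^{18\gamma_j^2z}=M.$$

Their average has variance at most $1$. Thus the uniform mixture of the $M$ laws of these rows is within total variation distance $1/2$ of the base law. With (12), this gives $\Pr_0(Z\ge z)\ge1/4$, and so $\mathbb E_0Z\ge\ln M/(72\gamma_j^2)$.

Let $Y_j$ count the plays, over the whole stretch, in groups whose second index is at most $j$. Summing over $i$ and over the windows gives

$$\gamma_j\,\mathbb E_0Y_j\ge\frac{\alpha n\ln M}{1296B}.$$

Since $\sum_{j'\ge j}\gamma_{j'}\le2\gamma_j$, the expected regret in instance $0$ is at least

$$\frac12\sum_{j=1}^m\gamma_j\,\mathbb E_0Y_j\ge\frac{\alpha nm\ln M}{2592B}=\frac{2601}{2592}B>B.$$

This is a contradiction. ∎

## F Proof of Theorem 5

Cohen, Hazan, and Koren (2016) conceal an arm that is best on average by correlating its incoming edges with its reward. We modify their idea so that the concealed arm is best in every round.

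Let $\eta=\frac12\sqrt{K/T}$, and choose $a^*$ uniformly from $[K]$. Before the game, generate each round independently as follows.

- Place each arm other than $a^*$ in $H$ or $H'$ by a fair coin.
- Let $(x,x')$ equal $(1,0)$ with probability $\eta$, and each of $(1,1)$ and $(0,0)$ with probability $(1-\eta)/2$. The arms of $H\cup\{a^*\}$ have deterministic reward $x$, and those of $H'$ have deterministic reward $x'$.
- Every arm of $H$ observes $H$, every arm of $H'$ observes $H'$, and $a^*$ observes $H\cup\{a^*\}$.
- An arm $a\ne a^*$ also observes $a^*$ with probability $1/2$ if its own reward is $1$, with probability $1/(2(1-\eta))$ if $x=0$, and never otherwise.

Arm $a^*$ is always optimal. Any two arms of $H\cup\{a^*\}$ are joined by an edge, as are any two arms of $H'$, so the independence number is at most $2$.

Whichever arm is played, all observed rewards equal its own. Conditionally on that reward, every other arm is observed independently with probability $1/2$. The only case to check is the observation of $a^*$ from an arm $a\ne a^*$ with reward $0$. In that case $x=0$ has conditional probability $1-\eta$, so $a^*$ is observed with probability $1/2$.

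The feedback can therefore be simulated from the reward of the played arm alone. That reward is Bernoulli with mean $\frac12+\frac14\sqrt{K/T}$ for $a^*$, and with mean $\frac12$ for every other arm. On this bandit problem with uniformly random $a^*$, every algorithm has expected regret $\Omega(\sqrt{KT})$ against $a^*$ (Auer et al. 2002, proof of Theorem 5.1). Some fixed realization of $a^*$, the rewards, and the graphs gives at least this much expected regret. ∎
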